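# Accelerated Forward Gradient Optimization in Optimal Memory with Module-Wise Nested Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward gradient descent (FGD) removes stored activations from on-device training, which leaves the weights and the optimizer state. On a problem with $d$ weights and condition number $\kappa$, standard accelerated methods spend order $\log\kappa$ bits per weight beyond the bits of the answer. We show that conditioning does not force this cost. For every $\delta>0$, our method, NestFGD, minimizes a strongly convex quadratic to relative distance $\varepsilon$ with $O(d\kappa^{1/2+\delta}\log(1/\varepsilon))$ directional derivatives and a constant number of extra bits per weight. For a $\mu$-strongly convex loss with $\rho$-Lipschitz Hessian, started within distance $R$ of its minimizer, it uses $O(\log(2+\rho R/\mu))$ extra bits per weight. A lower bound shows that the total memory is optimal up to a constant factor, even among methods allowed exponentially many queries. The core of the method solves positive definite linear systems at nearly the conjugate gradient rate, in less memory than an accurate solution occupies.

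## 1 Introduction

Memory often decides whether a model can be trained on a device. Zhao, Zhang, Huo and Gu [26] address this with AsyncFGD. Their method uses directional derivatives in place of backpropagation, pipelines the forward pass, and regenerates random tangents from seeds.

These techniques leave the optimizer's memory untouched. The analysis in [26] concerns a plain gradient step, while the experiments use Adam, which keeps two more vectors of the size of the model. Theory has a similar gap. Momentum lowers the number of directional derivatives from about $d\kappa$ to about $d\sqrt\kappa$ [20]. But it needs another vector, and the usual analyses tolerate only rounding errors that are polynomially small in $\kappa$. Both vectors then take order $\log\kappa$ bits per entry, even when a coarse answer would do.

This raises a basic question: how much memory does accelerated forward training need beyond that of the trained model?

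We answer it for strongly convex losses. Put $\chi=2+\rho R/\mu$, which measures how far the loss is from quadratic. The table omits logarithmic factors from the query counts, and $\delta>0$ is any constant.

| Method | Directional derivatives | Total bits per weight |
|---|---|---|
| Standard acceleration | $d\sqrt\kappa$ | $\log_2(1/\varepsilon)+O(\log\kappa)$ |
| NestFGD (Theorem 5.6) | $d\sqrt\kappa$ | $\log_2(1/\varepsilon)+\delta\log\kappa+O(\log\chi)$ |
| NestFGD (Theorem 5.6) | $d\kappa^{1/2+\delta}$ | $\log_2(1/\varepsilon)+O_\delta(1)+O(\log\chi)$ |
| Any method (Theorem 5.7) | at most $2^d$ | $\Omega(\log(1/\varepsilon)+\log\chi)$ |

Memory is therefore determined by accuracy and nonlinearity, and not by conditioning.

The method splits a list of Gaussian tangents into small modules and eliminates them one inside another. Nesting multiplies iteration counts, which would normally be ruinous. We prove that the modules can be chosen so that the *product* of their condition numbers is nearly $\kappa$. We then run all the nested solvers in the same four short registers.

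## 2 Related Works

### 2.1 Forward Gradients and Acceleration

Forward gradients are studied in [2], and seeds replace stored tangents in [17, 26]. Accelerated methods with directional information appear in [20, 21, 25], and they keep a momentum vector. Dorn et al. [11] show that $d$ times the accelerated iteration count is the optimal number of value queries for convex quadratics in high dimension.

Stepsize schedules accelerate without momentum [24, 1], but they use full gradients and accurate iterates. The same holds for the multiscale method of [15]. Low-bit optimizer states work well in practice [10]. We know of no earlier guarantee of a nearly accelerated rate with $o(\log\kappa)$ extra bits per weight, even for quadratics.

### 2.2 Small-Memory Computation

Our memory model follows Woodworth and Srebro [23], who also give the counting bound $d\log(1/\varepsilon)$. For nonsmooth losses, optimal query complexity requires superlinear memory [18]. Linear systems can be solved in polylogarithmic space through parallel algorithms [7], at a far higher cost in time.

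We use several earlier ideas.

- Elimination along random directions underlies randomized low-rank approximation [14] and Nyström preconditioning [12], including multilevel versions [9]. Those methods store their sketches.
- Undoing a computation is due to Bennett [4]. Computing in occupied registers is due to Ben-Or and Cleve [3], and was developed in [5, 6].
- Lowering the accuracy of matrix products as an iteration proceeds comes from inexact Krylov methods [22].
- Our outer loop is an accelerated proximal Newton scheme [13, 19].

The new ingredients are the factorization of the condition number and a register-sharing recursion whose cost and numerical range both telescope.

## 3 Preliminaries

**Forward Gradient Oracle.** A query $(x,u)$ returns $\langle\nabla f(x),u\rangle$. The initial point $w^0$ and the problem constants are known.

**Memory.** An $M$-bit algorithm keeps $M$ bits between steps, *including its weights*. Seeds are modeled by a read-only tape of independent Gaussians, which may be replaced by a fresh tape at any step. Each query, and the final output, is a function of the state and the tape. The next state is a function of these and the answer. In our algorithms, query points are sums of stored vectors and scaled tangents, so they can be generated one coordinate at a time.

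Suppose that a vector in $\mathbb R^n$ has norm at most $A$ and entries in $(a/\sqrt n)\mathbb Z$, where $a\le A$. It can be stored in

$$n\left(\log_2(A/a)+O(1)\right)\ \text{bits}.\tag{1}$$

Indeed, its integer entries have mean absolute value at most $A/a$. Write the sign and the lowest $\lceil\log_2(A/a)\rceil$ bits of each in binary, and the quotient in unary.

**Probes.** The core problem has an unknown symmetric matrix $H$ with $\kappa^{-1}I\preceq H\preceq I$, and an unknown $x^*$ with $\|x^*\|\le1$. A *probe* $(u,v,\tau)$ returns $u^\top H(v-\tau x^*)$, deterministically and to a requested absolute accuracy. If $\nabla f(x)=H(x-x^*)$, this equals $\langle\nabla f(v)-(1-\tau)\nabla f(0),u\rangle$ and costs two queries.

**Parameters.** For a target accuracy $\zeta\in(0,1)$, fix integers $\Lambda\ge\log_2(\kappa/\zeta)$ and $2\le b\le\Lambda$. Put

$$N=\lceil\Lambda/b\rceil,\qquad m=\lceil d/N\rceil .$$

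We often use $\Lambda^{O(1)}\le b^{O(N)}\le2^{O(\Lambda)}$. The letters $c,C$ denote positive absolute constants.

## 4 NestFGD

### 4.1 Module-Wise Elimination

**Modules.** Draw independent $d\times8m$ matrices with $\mathcal N(0,1/m)$ entries. Module $U_k$ consists of the first $n_k$ columns of the $k$-th matrix, for $k=1,\dots,K$. Put $J_k=H^{1/2}U_k$. Let $\Pi_k$ project onto the orthogonal complement of the columns of $J_1,\dots,J_k$, with $\Pi_0=I$.

**Plans.** A *plan* specifies $K$, the widths $n_k$, scales $\ell_0\ge\dots\ge\ell_K\ge1/\kappa$, and numbers $\kappa_k\ge2$, such that $r_k:=\ell_{k-1}/\ell_k\le\kappa_k$. Put

$$S_k=J_k^\top\Pi_{k-1}J_k/\ell_{k-1}.$$

The plan is *valid* if:

- **(V1)** $\Pi_K=0$.
- **(V2)** $\|\Pi_kJ_l\|^2\le\ell_k$ for $0\le k<l\le K$. In particular $\|S_k\|\le1$.
- **(V3)** Every nonzero eigenvalue of $S_k$ is at least $1/\kappa_k$, and $S_k$ is invertible for $k<K$.

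**Recursion.** For a block $A$ of at most $m$ coordinates, let $I_A$ be the corresponding columns of the identity. Put

$$J_A=\kappa^{-1}H^{-1/2}I_A,\qquad J_*=\kappa^{-1}H^{1/2}x^*.$$

For $X\in\{J_{k+1},\dots,J_K,J_A\}$ and $Y\in\{J_{k+1},\dots,J_K,J_*\}$, define

$$T_k(X,Y)=X^\top\Pi_kY/\ell_k,$$

with the single exception $T_k(J_A,J_*)=J_A^\top(\Pi_k-I)J_*/\ell_k$. For a valid plan all these matrices have norm at most one, and

$$T_K(J_A,J_*)=-x^*_A/(\kappa^2\ell_K).\tag{2}$$

The projector onto the range of a matrix $B$ is $B(B^\top B)^\dagger B^\top$. Taking $B=\Pi_{k-1}J_k$ gives

$$T_k(X,Y)=r_k\left[T_{k-1}(X,Y)-T_{k-1}(X,J_k)\,S_k^\dagger\,T_{k-1}(J_k,Y)\right].\tag{3}$$

At level zero, $\ell_0T_0(X,Y)$ is one of $U_l^\top HU_{l'}$, $\kappa^{-1}U_l^\top Hx^*$, $\kappa^{-1}I_A^\top U_l$ and $0$. So each entry of $T_0(X,Y)a$ costs at most one probe.

### 4.2 The NestFGD Algorithm

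There are four registers, each of length $8m$. A smaller matrix reads or writes only their leading entries. For $|\alpha|\le1$ and $h\ge0$, the routine $\mathrm{ADD}_k(X,Y,\alpha,h;a\to z)$ is meant to perform

$$z\leftarrow z+\alpha\,T_k(X,Y)\,a$$

with matrix error at most $e^{-h}$, and to restore the other three registers. The matrices $X,Y$ are passed by name and are never formed. The routine $\mathrm{ADD}_0$ does this directly with probes.

For $k\ge1$, define $\theta>0$ by $2\cosh\theta-2=1/\kappa_k$, so that $\theta\sqrt{\kappa_k}\in[1/2,1]$. For a large absolute constant $C_0$, put

$$g=C_0\ln\kappa_k,\qquad n=\lceil2(h+g)/\theta\rceil,\qquad h_i=\begin{cases}h+3g-\theta i/2,&k<K,\\4(h+g),&k=K.\end{cases}\tag{4}$$

**Algorithm 1** $\mathrm{ADD}_k(X,Y,\alpha,h;a\to z)$

```
p, q are the two registers other than a and z. They are not cleared.
Line 6 acts on their first n_k entries.
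 1: z ← z / r_k
 2: ADD_{k-1}(X, Y, α, h_0; a → z)
 3: for (β, s) = (1, −1), (0, +1) do
 4:    ADD_{k-1}(J_k, Y, β, h_0; a → q)
 5:    for i = 1, ..., n do
 6:       p ← p + q;  q ← q + p/κ_k;  ADD_{k-1}(J_k, J_k, −1, h_i; p → q)
 7:       ADD_{k-1}(X, J_k, s·α·exp(−θi), h_i; p → z)
 8:    end for
 9:    Undo line 6 for i = n, ..., 1, and then line 4, by running
       their instructions in reverse order with opposite signs
10: end for
11: z ← r_k · z
```

### 4.3 Acceleration of NestFGD

Line 6 is an undamped momentum iteration, and the weighted sum in line 7 applies $S_k^\dagger$. The run with $\beta=0$ cancels the effect of whatever $p$ and $q$ held at the start. Each level can thus use momentum without owning a momentum buffer.

Level $k$ multiplies the cost by roughly $\sqrt{\kappa_k}$, and the numerical range by a power of $\kappa_k$. If $\prod_k\kappa_k\approx\kappa$, the cost is about $\sqrt\kappa$ and each register entry needs $O(\Lambda)$ bits. There are $O(d/N)$ entries, so the memory is $O(bd)$ bits.

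The probes within a call of $\mathrm{ADD}_0$ do not depend on one another's answers, so they can be pipelined as in [26].

## 5 Convergence Analysis

**Assumption 5.1.** The loss $f:\mathbb R^d\to\mathbb R$ satisfies $\mu I\preceq\nabla^2f\preceq LI$, with $\kappa=L/\mu\ge4$. Its minimizer satisfies $\|w^0-w^*\|\le R$.

**Assumption 5.2.** The Hessian is $\rho$-Lipschitz in operator norm, with $\rho R\le L$.

The first three results concern the core problem of Section 3 and do not use these assumptions.

**Lemma 5.3 (Factorization of the Condition Number).** *Let $d\ge C\Lambda^6$. There is a list of $b^{O(N)}$ plans, depending only on $d,\kappa,\Lambda,b$, each satisfying*

$$K\le9N,\qquad1\le\ell_0\le CN,\qquad\prod_{k=1}^K\kappa_k\le\kappa\,b^{O(N)}.\tag{5}$$

*For every $H$, with probability at least $3/4$ over the tangents, some plan in the list is valid.*

An *instruction* is a call of $\mathrm{ADD}_0$ or an explicit register assignment in Algorithm 1.

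**Lemma 5.4 (Four Registers).** *Fix a plan from the list and $h=O(\Lambda)$. Then $\mathrm{ADD}_K(X,Y,\alpha,h;a\to z)$ executes $\sqrt\kappa\,b^{O(N)}$ instructions. If the plan is valid, the following hold in exact arithmetic.*

1. *The only net effect is $z\leftarrow z+\alpha\widetilde Ta$, where $\|\widetilde T-T_K(X,Y)\|\le e^{-h}$.*
2. *Every initial segment of the execution is an invertible linear map of the registers. This map and its inverse have norm $2^{O(\Lambda)}$.*

**Theorem 5.5 (Linear Systems).** *There is an algorithm with $O(bd+\Lambda^7)$ bits of memory that emits, block by block, a vector $\hat x$ with $\|\hat x-x^*\|\le\zeta$. In expectation it makes $d\sqrt\kappa\,b^{O(N)}$ probes, which involve only $\sqrt\kappa\,b^{O(N)}$ products $H(v-\tau x^*)$.*

For example, take $\zeta=1/\kappa$, a large constant $b$, and large $d$. The solution then has about $d\log_2\kappa$ bits. The solver produces it from $O(\kappa^{1/2+\delta})$ matrix-vector products while holding $O(d)$ bits.

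**Theorem 5.6 (Acceleration in Small Memory).** *Let Assumptions 5.1 and 5.2 hold. Let $0<\varepsilon\le1/2$, and let $b$ be an integer with $2\le b\le\log_2\kappa$. NestFGD returns $w$ with $\|w-w^*\|\le\varepsilon R$. Its expected number of queries is at most*

$$d\,\kappa^{\frac12+C\frac{\log b}{b}}\,\log(1/\varepsilon).$$

*Its total memory in bits, including the weights, is at most*

$$d\left(\log_2\frac1\varepsilon+Cb+C\log\Big(2+\frac{\rho R}{\mu}\Big)\right)+\operatorname{polylog}(\kappa/\varepsilon).$$

**Theorem 5.7 (Memory Lower Bound).** *There is an absolute constant $\varepsilon_0\in(0,1/8]$ with the following property. Let $d\ge2$ and $\varepsilon\le\varepsilon_0$. Suppose that an $M$-bit algorithm takes at most $T$ steps and, for every $f$ satisfying Assumptions 5.1 and 5.2, outputs a point within $\varepsilon R$ of $w^*$ with probability at least $3/4$. Then*

$$M+\log_2T\ \ge\ \max\left\{d\log_2\frac1\varepsilon-1,\ \ \frac{d-1}{3}\log_2\frac{\rho R}{\mu}-2d\right\}.$$

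**Remark 5.8.** Suppose that $d$ dominates the polylogarithmic term.

- A large constant $b$ gives the exponent $1/2+\delta$. The memory is then within a factor $O_\delta(1)$ of what any algorithm with at most $2^d$ steps needs.
- Taking $b$ to be a small constant multiple of $\log\kappa$ gives $d\sqrt\kappa\operatorname{polylog}(\kappa)\log(1/\varepsilon)$ queries.
- The restriction $\rho R\le L$ covers the whole range in which an asymptotic saving is possible. At $\rho R=L$, Theorem 5.7 already forces $\Omega(d\log\kappa)$ bits.

## 6 Limitations and Discussion

The results count queries and stored bits. They do not count the time needed to regenerate tangents and query points. They also exclude the oracle's internal workspace, and the oracle must supply $O(\log(d\kappa))$ accurate bits. Seeds are idealized as a random tape. The constants are large, and we make no claim of practical speed.

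The loss is deterministic and strongly convex, so minibatch noise and nonconvex training are not covered. It remains open whether $O(1)$ extra bits per weight allow the exponent to be exactly $1/2$ on quadratics.

## 7 Conclusion

Nearly full acceleration is possible in the least memory, up to a constant factor, in which a strongly convex problem can be solved with subexponentially many queries. Poor conditioning can be spread over random modules that share their storage. Only accuracy and nonlinearity force more bits per weight.

## A Appendix

Sections B to F prove the results of Section 5 in order. We use two facts about a matrix $\Omega$ with independent standard Gaussian entries.

**(G1)** If its dimensions are $n'\ge n''$, in either order, then $\sigma_{\min}(\Omega)\ge\sqrt{n'}-\sqrt{n''}-s$ with probability at least $1-e^{-s^2/2}$ [8, Theorem II.13]. In particular, if $n'\le m$ and $n'-n''=j$, then $\sigma_{\min}(\Omega)\ge j/(4\sqrt m)$ except with probability $e^{-j^2/(32m)}$.

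**(G2)** If $\Omega$ has at most $8m$ columns and $D\succeq0$ is fixed, then except with probability $2e^{-m}$,

$$\|\Omega^\top D\Omega-(\operatorname{tr}D)I\|\le\tfrac12\operatorname{tr}D+Cm\|D\|.$$

To see (G2), fix a unit vector. By [16, Lemma 1], the quadratic form at that vector deviates from $\operatorname{tr}D$ by more than $2\sqrt{s\|D\|\operatorname{tr}D}+2s\|D\|$ with probability at most $2e^{-s}$. Take $s=19m$ and a union bound over a $1/4$-net of size at most $9^{8m}$. Passing from the net to the sphere loses a factor of two.

## B Proof of Lemma 5.3

Put $H_k=H^{1/2}\Pi_kH^{1/2}$ and $\widehat S_k=U_k^\top H_{k-1}U_k=\ell_{k-1}S_k$. Then

$$H_k=H_{k-1}-H_{k-1}U_k\widehat S_k^\dagger U_k^\top H_{k-1}\preceq H_{k-1}.\tag{6}$$

The nonzero eigenvalues of $H_k$ are those of $\Pi_kH\Pi_k$, so they lie in $[1/\kappa,1]$.

We choose $n_k$ as a function of $H_{k-1}$. Condition on the earlier modules. Let $D=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$ hold the nonzero eigenvalues of $H_{k-1}$. By rotation invariance, $\widehat S_k=\Omega^\top D\Omega/m$ for a standard Gaussian $\Omega$ with $n_k$ columns. We assume that every event from (G1) and (G2) used below occurs, and bound the failure probability at the end.

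**The last module.** If $\operatorname{rank}H_{k-1}\le2m$, set $K=k$ and $n_K=8m$. By (G1), $\sigma_{\min}(\Omega)\ge\sqrt m$. Hence $\Pi_K=0$, and the nonzero eigenvalues of $\widehat S_K$ are at least $1/\kappa$.

**The other widths.** Suppose that the rank exceeds $2m$. Define

$$t(P)=\frac1m\sum_{l>P}\lambda_l,\q\quad j_i=\Big\lfloor\frac m{8i^2}\Big\rfloor,\qquad P_i=3(j_1+\dots+j_i)\le m,$$

with $P_0=0$. For $P\le m$ we have $1/\kappa\le t(P)\le N$. So there is a first $i\ge1$ with $t(P_i)\ge t(P_{i-1})/2$, and it satisfies $i\le1+\log_2(N\kappa)\le3\Lambda$. Write

$$i_k=i,\qquad j=j_i,\qquad P=P_{i-1},\qquad t_k=t(P),\qquad n_k=P+2j.$$

Since $d\ge C\Lambda^6$, we have $m/j\le16i^2$ and $m/8\le n_k\le m$. By the choice of $i$,

$$t_k\le2^{1-i_k}\operatorname{tr}(H_{k-1})/m.\tag{7}$$

**The smallest eigenvalue.** Split the rows of $\Omega$ after row $P+3j=n_k+j$, and put $\lambda=\lambda_{P+3j}$. Applying (G1) to the upper part and (G2) to the lower part gives

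$$\lambda_{\min}(\widehat S_k)\ge\max\Big\{\frac{\lambda j^2}{16m^2},\ \frac{t_k}4-C\lambda\Big\}\ge c\,(j/m)^2\,t_k.\tag{8}$$

In particular, the rank drops by $n_k\ge m/8$. Hence $K\le9N$.

**The remaining matrix.** Now split $\Omega$ and $D$ after row $P+j=n_k-j$, into $\Omega_1,\Omega_2$ and $D_1,D_2$. We have $\operatorname{tr}D_2\le mt_k$ and $\|D_2\|\le mt_k/j$.

By (6), $H_k$ is represented by $D^{1/2}\Pi D^{1/2}$, where $\Pi$ projects onto the complement of the range of $D^{1/2}\Omega$. As in [14], multiply $\Pi D^{1/2}\Omega=0$ on the right by $\Omega_1^\dagger$ to obtain

$$\Pi\begin{bmatrix}D_1^{1/2}\\0\end{bmatrix}=-\Pi\begin{bmatrix}0\\D_2^{1/2}\Omega_2\Omega_1^\dagger\end{bmatrix}.$$

This matrix has rank at most $m$. By (G1) and (G2), its squared norm is at most

$$C\,\frac{m^2t_k}{j}\cdot\frac{16m}{j^2}.$$

The other columns of $\Pi D^{1/2}$ have squared operator norm at most $mt_k/j$ and squared Frobenius norm at most $mt_k$. Therefore

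$$\operatorname{tr}(H_k)/m+\|H_k\|\le C(m/j)^3t_k.\tag{9}$$

Put $o_k=Ci_k^6$ for $1\le k<K$, with $C$ large. Also put $(t_0,o_0)=(N,C)$ and $(t_K,o_K)=(1/\kappa,1)$. The later Gaussian matrices are independent of $H_k$, so (8), (9) and (G2) give

$$\begin{aligned}\lambda^+_{\min}(\widehat S_k)&\ge t_k/o_k&&(1\le k\le K),\\ \max\{\operatorname{tr}(H_k)/m,\ \|U_l^\top H_kU_l\|\}&\le o_kt_k&&(0\le k<l\le K).\end{aligned}\tag{10}$$

Here $\lambda^+_{\min}$ is the least nonzero eigenvalue.

**Telescoping.** By (7) and (10), $t_k\le2^{1-i_k}o_{k-1}t_{k-1}$ for $1\le k<K$. Since $t_{K-1}\ge1/\kappa$,

$$\sum_{k=1}^{K-1}(i_k-1)\le\log_2(N\kappa)+\sum_{k=0}^{K-1}\log_2o_k.$$

As $\log_2o_k\le i_k/2+C$, we obtain $\sum_ki_k=O(\Lambda)$. The inequality $i\le be^{i/b}$ then gives

$$\prod_ko_k\le(Cb)^{O(K)}e^{O(\Lambda/b)}=b^{O(N)}.$$

For $k<K$, let $\ell_k$ be the least power of two that is at least $\min_{l\le k}o_lt_l$. Put $\ell_K=\ell_{K-1}$. Then (V2) follows from (10) and the monotonicity of $H_k$.

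Let $\kappa_k$ be the least power of two that is at least $\max\{2,\ell_{k-1}o_k/t_k\}$. Then (V3) holds. Moreover, either $r_k=1$ or $r_k\le\ell_{k-1}/(o_kt_k)$, so $r_k\le\kappa_k$. Since $\ell_{k-1}\ge\|\widehat S_k\|\ge t_k/o_k$, we have

$$\kappa_k\le4\,o_{k-1}o_k\,t_{k-1}/t_k.$$

The product of these bounds telescopes and proves (5).

**The list and the probability.** The scale $\ell_0$ is fixed. The plan is determined by $K$ and the nonnegative integers $i_k$, $\log_2r_k$ and $\log_2\kappa_k$. These are $O(N)$ integers with sum $O(\Lambda)$, so there are $(C\Lambda/N)^{O(N)}=b^{O(N)}$ possibilities. The list consists of those that define plans satisfying (5).

We used $O(N^2)$ events. Each has conditional failure probability at most $2\exp(-cm/\Lambda^4)$. Since $m\ge d/\Lambda\ge C\Lambda^5$, the total is at most $1/4$. ∎

## C Proof of Lemma 5.4

**Cost.** We claim that for $k<K$ and all $h\ge0$, $\mathrm{ADD}_k$ executes at most $Q_ke^{h/b}$ instructions, where $Q_0=1$. Algorithm 1 makes $O(1)$ calls and assignments for each $i=0,\dots,n$. By (4), its cost is at most

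$$CQ_{k-1}\sum_{i=0}^ne^{h_i/b}\le CQ_{k-1}\,e^{(h+3g)/b}\,(1+2b/\theta).$$

So we can take $Q_k=Cb\,\kappa_k^{1/2+3C_0/b}Q_{k-1}$.

Level $K$ makes $O(\Lambda\sqrt{\kappa_K})$ calls, each with precision parameter $O(\Lambda)$. By (5), $\sum_k\log\kappa_k=O(\Lambda)$, and $e^{O(\Lambda)/b}=2^{O(N)}$. The total is therefore $\sqrt\kappa\,b^{O(N)}$.

From now on the plan is valid. We prove by induction that, for every $h\ge0$, the only net effect of $\mathrm{ADD}_k$ is

$$z\leftarrow z+\alpha\widetilde T_k^h(X,Y)a,\qquad\|\widetilde T_k^h(X,Y)-T_k(X,Y)\|\le e^{-h}.\tag{11}$$

The matrix $\widetilde T_k^h(X,Y)$ depends neither on $\alpha$ nor on the registers. The case $k=0$ is exact.

**Cancellation.** By induction, each inner call has a net effect only on its target, and is undone by the same call with the opposite sign. So line 9 restores $p$ and $q$ exactly, and $a$ is unchanged.

The two runs use the same matrices and start from the same $(p,q)$. By linearity, their difference is the run with $\beta=1$ started at $p=q=0$. This proves the form of (11). It remains to bound the error of that run, for $\|a\|\le1$.

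**The exact iteration.** Let $M$ be the map of $(p,q)$ in line 6 when $S_k$ is applied exactly. On an eigenvalue $\sigma$ of $S_k$, with $\sigma'=\sigma-1/\kappa_k$, it is

$$\begin{bmatrix}1&1\\-\sigma'&1-\sigma'\end{bmatrix}.$$

This matrix has determinant one and trace $2-\sigma'$. By Cayley–Hamilton, its powers satisfy $M^i=\mathsf U_{i-1}M-\mathsf U_{i-2}I$. Here $\mathsf U_i$ is the Chebyshev polynomial of the second kind, evaluated at $1-\sigma'/2$. The same formula applies to $M^{-1}$. Thus, for all integers $i$, the $i$-th power has norm at most

- $C(1+|i|)$ if $\sigma\in[1/\kappa_k,1]$;
- $C(1+|i|)e^{\theta|i|}$ if $\sigma=0$, which can occur only when $k=K$.

The vector $y=T_{k-1}(J_k,Y)a$ lies in the range of $(\Pi_{k-1}J_k)^\top$, which is the range of $S_k$. Hence $(p_i,q_i)=M^i(0,y)$ has norm at most $C(1+i)$. The generating function of the Chebyshev polynomials gives

$$\sum_{i\ge1}e^{-\theta i}\,\mathsf U_{i-1}(1-\sigma'/2)=\frac1{2\cosh\theta-2+\sigma'}=\frac1\sigma.$$

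Consequently $\sum_{i\ge1}e^{-\theta i}p_i=S_k^\dagger y$. So with exact inner calls and $n=\infty$, Algorithm 1 would implement (3). Truncating this sum at $n$ changes it by at most $C\theta^{-2}e^{-h-g}$.

**Stability.** Let $M_i$ be the map actually applied in line 6. By (4), $h_i\ge g$, and by induction $\|M_i^{\pm1}-M^{\pm1}\|\le2e^{-h_i}$.

Put $\omega=\theta/4$ if $k<K$, and $\omega=2\theta$ if $k=K$. Define the norm

$$|\xi|=\sup_{i\in\mathbb Z}e^{-(\omega-\theta/8)|i|}\,\|M^i\xi\|.$$

It satisfies $\|\xi\|\le|\xi|\le(C/\theta)\|\xi\|$. In this norm, $M^{\pm1}$ is bounded by $e^{\omega-\theta/8}$. Hence $M_i^{\pm1}$ is bounded by $e^{\omega-\theta/8}+(C/\theta)e^{-g}\le e^\omega$, when $C_0$ is large. It follows that

$$\text{any product of }l\text{ factors }M_i^{\pm1}\text{ has Euclidean norm at most }(C/\theta)e^{\omega l}.\tag{12}$$

**Accuracy.** Subtract the exact recurrence from the actual one and use (12). The difference at step $i$ is at most

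$$\frac C\theta\sum_{l=0}^ie^{\omega(i-l)}(1+l)e^{-h_l},$$

where the term $l=0$ accounts for line 4. The approximate matrices in line 7 have norm at most two. Thus the total error from lines 2, 4, 6 and 7 is at most

$$\frac C\theta\sum_{i=0}^ne^{-\theta i}\sum_{l=0}^ie^{\omega(i-l)}(1+l)e^{-h_l}.$$

For $k<K$, this is at most

$$\frac C\theta e^{-h-3g}\sum_{l\ge0}(1+l)e^{-\theta l/2}\sum_{i\ge l}e^{-3\theta(i-l)/4}\le C\theta^{-4}e^{-h-3g}.$$

For $k=K$, it is at most $C\theta^{-4}e^{\theta n}e^{-4(h+g)}\le C\theta^{-4}e^{-2(h+g)}$.

Add the truncation error and multiply by $r_k\le\kappa_k$. The result is at most $C\kappa_k^3e^{-h-g}$, which is at most $e^{-h}$ for large $C_0$, since $\kappa_k\ge2$. This proves (11) and part 1.

**Initial segments.** Let $k<K$. Consider a moment between inner calls at which line 6, 7 or 9 is working on index $i$. Take $i=0$ at all other moments. The map applied so far has the following form.

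- The register $a$ is unchanged.
- Undone steps have cancelled. So $(p,q)$ results from line 4, then $M_i\cdots M_1$, then $O(1)$ maps that are bounded together with their inverses.
- The register $z$ equals its initial value divided by $r_k$, plus a linear function of the initial $(a,p,q)$. By (12), that function has norm at most $C+(C/\theta)\sum_le^{-3\theta l/4}\le C\theta^{-2}$.

This map is block triangular. By (12), it and its inverse have norm at most $\kappa_k^Ce^{\theta i/4}$. The same holds after line 11.

We claim that all initial segments of $\mathrm{ADD}_k$, and their inverses, have norm at most $\Gamma_ke^{h/2}$, with $\Gamma_0=2$. A segment that ends inside a call with parameter $h_i$ is bounded by

$$\kappa_k^Ce^{\theta i/4}\cdot\Gamma_{k-1}e^{h_i/2}=\kappa_k^Ce^{3g/2}\,\Gamma_{k-1}e^{h/2},$$

and so is its inverse. Since $h_i\ge0$, this bound also covers segments that end between calls. So $\Gamma_k=\kappa_k^{O(1)}\Gamma_{k-1}$ suffices, and $\Gamma_{K-1}=2^{O(\Lambda)}$ by (5).

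At level $K$ the map has the same triangular form, with bounds $\kappa_K^Ce^{O(\theta n)}=2^{O(\Lambda)}$. Its inner calls have $h_i=O(\Lambda)$. This proves part 2. ∎

## D Proof of Theorem 5.5

If $d<C\Lambda^6$, pad $H$ with an identity block and $x^*$ with zeros. This accounts for the term $\Lambda^7$ in the memory. It multiplies the number of probes by at most $\Lambda^{O(1)}$.

**One trial.** Draw fresh tangents and a uniformly random plan from the list. Partition the coordinates into at most $N$ blocks of size at most $m$.

For a block $A$, set $a$ to the first unit vector and the other registers to zero. Run $\mathrm{ADD}_K(J_A,J_*,1,h;a\to z)$ with $h=C\Lambda$, and define $\hat x_A=-\kappa^2\ell_Kz$. Round every entry to a multiple of $\delta_0/\sqrt{8m}$, and request the same accuracy from the probes. Each instruction then makes an error of norm at most $2\delta_0$.

Suppose that the plan is valid. Any contiguous segment of the exact execution is an initial segment composed with the inverse of another. By Lemma 5.4, it has norm $2^{O(\Lambda)}$. There are $2^{O(\Lambda)}$ instructions, so the accumulated rounding error never exceeds $2^{O(\Lambda)}\delta_0$.

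Choose $\delta_0=2^{-C'\Lambda}$ so that this is at most $e^{-h}$. By (2), for $h$ a large enough multiple of $\Lambda$,

$$\|\hat x-x^*\|\le2\sqrt N\kappa^2\ell_Ke^{-h}\le\zeta/(4\kappa).\tag{13}$$

**Memory.** For a valid plan, the registers always have norm $2^{O(\Lambda)}$. By (1), they occupy $O(m\Lambda)=O(bd)$ bits. The plan and the recursion stack take $O(\Lambda^2+\log d)$ bits, and they determine every $\alpha$ and $h_i$.

Abandon a trial if a register exceeds this norm bound, or if a tangent has norm above $d$. By Markov's inequality, the latter has probability $O(N/d)\le1/4$. All probe arguments and inverse accuracies are then bounded by $(d2^\Lambda)^{O(1)}$.

**Verification.** The blocks $\hat x_A$ can be recomputed at will. For each block $A'$, accumulate

$$\big(H(\hat x-x^*)\big)_{A'}=\sum_A(HI_A\hat x_A)_{A'}-(Hx^*)_{A'}$$

in a fifth register, using coordinate vectors for $u$. Summing squares gives $\|H(\hat x-x^*)\|$ to within $\zeta/(4\kappa)$. This takes at most $N^2$ runs of $\mathrm{ADD}_K$.

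Accept if the computed norm is at most $\zeta/(2\kappa)$. In that case, recompute and emit the blocks. Otherwise start a new trial.

An accepted vector has residual at most $\zeta/\kappa$, so $\|\hat x-x^*\|\le\zeta$. By Lemma 5.3 and (13), a trial is accepted with probability at least $b^{-O(N)}$. The cost bound of Lemma 5.4 holds for every plan in the list, and each instruction uses at most $8m$ probes of a single product. The stated expected costs follow. ∎

## E Proof of Theorem 5.6

**Stages.** Store $w-w^0$ on a grid of mesh $\varepsilon R/(2\sqrt d)$. Its norm will stay at most $2R$, so by (1) it takes $d(\log_2(1/\varepsilon)+O(1))$ bits.

A stage starts from $\|w-w^*\|\le D$, where $\varepsilon R<D\le R$, and finds a point within $D/4$ of $w^*$. Rounding that point to the grid gives new weights within $D/2$ of $w^*$. So $\lceil\log_2(1/\varepsilon)\rceil$ stages suffice.

Put

$$\lambda=\mu+6\rho R,\qquad\bar\chi=\frac{\lambda+\mu}\mu,\qquad\kappa'=\frac{L+\lambda}{\mu+\lambda},\qquad T=\lceil16\sqrt{\bar\chi}\rceil,\qquad\eta=\frac1{4T^2}.$$

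Then $\bar\chi\kappa'\le8\kappa$. A stage stores $O(1)$ vectors as offsets from $w$. They have norm $O(D)$ and lie on a grid of mesh $\eta D/\sqrt d$, so they take $O(d\log\bar\chi)$ bits.

**Proximal points.** Let $\|y-w^*\|\le3D$, and let $\bar x$ minimize $\varphi(x)=f(x)+\frac\lambda2\|x-y\|^2$. The proximal map is firmly nonexpansive and fixes $w^*$. Hence both $\|y-\bar x\|$ and $\|\bar x-w^*\|$ are at most $\|y-w^*\|$.

If $\|x-\bar x\|\le3D$, the Newton step $\Delta=-\nabla^2\varphi(x)^{-1}\nabla\varphi(x)$ satisfies

$$\|x+\Delta-\bar x\|\le\frac\rho{2\lambda}\|x-\bar x\|^2\le\tfrac14\|x-\bar x\|.$$

In particular $\|\Delta\|\le4D$. Apply Theorem 5.5 with

$$H=\frac{\nabla^2\varphi(x)}{L+\lambda},\qquad x^*=\frac{\Delta}{4D},\qquad\zeta=\frac\eta8,\qquad\Lambda=\lceil C\log_2\kappa\rceil,$$

and condition number $\kappa'$. A probe equals

$$\frac1{L+\lambda}\Big(u^\top\nabla^2\varphi(x)v+\frac\tau{4D}u^\top\nabla\varphi(x)\Big).$$

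Two queries, at $x$ and $x+sv$, compute it by a finite difference with error at most $\rho s\|u\|\|v\|^2/(2L)$. Since $\rho D\le L$, taking $s=D(d\kappa)^{-C}$ gives the requested accuracy. It suffices to keep $O(\log(d\kappa))$ bits of the first answer until the second arrives.

As the solver emits its blocks, write the rounded new iterate $x^+$ into a separate vector. Then $\|x^+-\bar x\|\le\frac14\|x-\bar x\|+\eta D$. Starting from $x=y$, the iterates stay within $3D$ of $\bar x$. After $O(\log(1/\eta))$ steps they are within $2\eta D$.

**The outer loop.** Let $F(y)=\min_x\{f(x)/\lambda+\frac12\|x-y\|^2\}$. This Moreau envelope is $1$-smooth and $\bar\chi^{-1}$-strongly convex. It has minimizer $w^*$ and gradient $\nabla F(y)=y-\bar x$.

Put $A_t=t(t+1)/4$, $a_t=(t+1)/2$ and $x_0=z_0=w$. For $t<T$, set

$$y_t=(A_tx_t+a_tz_t)/A_{t+1}.$$

Let $x_{t+1}$ be the computed proximal point of $y_t$. Let $z_{t+1}$ be the rounding of $z_t-a_t(y_t-x_{t+1})$. Define

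$$\Phi_t=2A_t\big(F(x_t)-F(w^*)\big)+\|z_t-w^*\|^2.$$

First consider an exact step, and write $G=\nabla F(y_t)$. Smoothness and convexity give

$$A_{t+1}F(y_t-G)\le A_tF(x_t)+a_tF(w^*)+a_t\langle G,z_t-w^*\rangle-\tfrac12A_{t+1}\|G\|^2.$$

Expanding $\|z_t-a_tG-w^*\|^2$ and using $a_t^2\le A_{t+1}$ shows that an exact step does not increase $\Phi$.

The function $\sqrt{2(F-F(w^*))}$ is $1$-Lipschitz, because $\|\nabla F\|^2\le2(F-F(w^*))$. So the actual step satisfies

$$\sqrt{\Phi_{t+1}}\le\sqrt{\Phi_t}+2\eta D\sqrt{A_{t+1}}+(2a_t+1)\eta D\le\sqrt{\Phi_t}+D/T.$$

By induction, $\sqrt{\Phi_t}\le(1+t/T)D\le2D$, and both $x_t$ and $y_t$ lie within $2D+2t\eta D\le3D$ of $w^*$. This justifies each proximal computation. Strong convexity now gives

$$\|x_T-w^*\|^2\le4\bar\chi D^2/A_T\le D^2/16.$$

**Totals.** A stage makes $O(\sqrt{\bar\chi}\log\bar\chi)$ solves, each with $d\sqrt{\kappa'}\,b^{O(N)}$ expected queries. Its expected cost is therefore $d\sqrt\kappa\,b^{O(N)}$. Since $N=O((\log\kappa)/b)$, we have $b^{O(N)}=\kappa^{O((\log b)/b)}$.

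The memory consists of the weights, $O(d\log\bar\chi)$ bits for the stage, $O(bd+\Lambda^7)$ bits for the solver, and the stage counter. ∎

## F Proof of Theorem 5.7

Take $w^0=0$ and fix the sequence of random tapes. Only the first $T$ tapes are used. So over all losses there are at most $T2^M$ possible query points and at most $T2^M$ possible outputs. The probability bounds below hold for every fixed sequence of tapes, and hence on average.

**Accuracy.** Let $f(w)=\frac\mu2\|w-w^*\|^2$, with $w^*$ uniform in the ball of radius $R$. The success probability is at most $T2^M\varepsilon^d$. This gives the first bound, as in [23].

**Nonlinearity.** The second bound is trivial if $\rho R/\mu\le3$. Otherwise define $r\le R$ by $(R/r)^3=\rho R/(3\mu)$.

Fix a smooth function $\psi$ equal to one on $[0,1/4]$ and zero on $[1,\infty)$. Put $B(\xi)=\xi_d\,\psi(\|\xi\|^2)$. Its second and third derivatives have operator norm at most $1/\gamma$, for a constant $\gamma\in(0,1/2]$ independent of $d$.

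Let $y$ be uniform in the ball of radius $R/2$ in $\mathbb R^{d-1}$, and let $s$ be a uniform sign. For $w=(w',w_d)$, define

$$f_{y,s}(w)=\mu R^2\big(\|\xi\|^2+s\gamma B(\xi)\big),\qquad\xi=\Big(\frac{w'-y}r,\ \frac{w_d}R\Big).$$

The Hessian with respect to $\xi$ lies between $\mu R^2I$ and $3\mu R^2I$. Since $3(R/r)^2\le\rho R/\mu\le\kappa$,

$$\mu I\preceq\nabla^2f_{y,s}\preceq3\mu(R/r)^2I\preceq LI.$$

The Hessian is Lipschitz with constant $\mu R^2/r^3\le\rho$. The gradient vanishes at $\xi=-s\gamma e_d/2$, so the minimizer is $(y,-s\gamma R/2)$, which has norm at most $R$. Thus both assumptions hold.

Put $\varepsilon_0=\gamma/4$. Then no output is correct for both signs. The gradients of $f_{y,+1}$ and $f_{y,-1}$ agree wherever $\|w'-y\|\ge r$.

The probability that some possible query point has $\|w'-y\|<r$ is at most

$$P=T2^M(2r/R)^{d-1}.$$

Outside this event, the executions for the two signs are identical. Hence the success probability is at most $(1+P)/2$, which forces $P\ge1/2$. Taking logarithms,

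$$M+\log_2T\ge(d-1)\Big(\tfrac13\log_2\frac{\rho R}{3\mu}-1\Big)-1\ge\frac{d-1}3\log_2\frac{\rho R}\mu-2d.\qquad∎$$
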